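# THE SAMPLE COST OF ACCELERATED VALUE ITERATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Accelerated value iteration evaluates a policy in about $(1-\gamma)^{-1/2}$ iterations when the policy induces a reversible Markov chain. In model-based reinforcement learning, however, it is run on an empirical kernel, and sampling destroys reversibility. We ask how many samples per state are needed for the acceleration to survive.

For $\gamma$ near one, the answer is $\min\{\sqrt\kappa,|S|\}/(1-\gamma)$, up to factors polylogarithmic in the number of states $|S|$. Here $\kappa$ is the largest ratio of stationary probabilities of neighbouring states. For bounded $\kappa$ the answer is $\Theta(\log|S|/(1-\gamma))$, so acceleration costs no more samples, up to a constant, than the minimax guarantees already use. Below the threshold the standard methods can diverge, and no constant retuning restores the accelerated rate. Both bounds come from locating the complex eigenvalues of the empirical kernel.

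## 1 INTRODUCTION

An average reward problem is often solved by passing to a discounted one with $\gamma$ close to one, estimating the kernel from a generative model, and solving the empirical Bellman equation. Value iteration then needs about $1/(1-\gamma)$ steps. For this reason Sapronov & Yudin run Accelerated Value Iteration (AVI) on their empirical models, citing its complexity of $1/\sqrt{1-\gamma}$.

That complexity is proved for the evaluation of reversible chains, and it rests on the spectrum being real. Even when the true chain is reversible, the empirical one generally has complex eigenvalues. The sample size therefore decides whether the solver converges, as well as how accurate its target is. **How many samples does the solver need?** We answer this question in the setting of the exact guarantee, which is policy evaluation for reversible chains.

### 1.1 LITERATURE REVIEW

Table 1 compares the available guarantees. Goyal & Grand-Clément (2023) proved accelerated rates for AVI and Momentum Value Iteration (MVI) on a known reversible chain, and showed that AVI can diverge on a directed cycle. Akian et al. (2022) characterized the complex spectra on which Nesterov's scheme accelerates. The role of ellipses in Chebyshev iteration is classical (Manteuffel, 1977). These results take the spectrum as given. Trendelkamp-Schroer et al. (2015) observed complex eigenvalues in estimates of reversible chains and developed reversible estimators. Our subject is the plain empirical kernel.

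The statistical accuracy of that kernel is well understood (Gheshlaghi Azar et al., 2013; Agarwal et al., 2020; Li et al., 2020), and Zurek & Chen (2026) obtain the minimax rates up to constants. These works, like that of Sapronov & Yudin, do not show that an accelerated solver converges on the sampled model.

| Reference | Samples per state | Iterations |
|---|---|---|
| Value iteration | any | $\tilde O((1-\gamma)^{-1})$ |
| Goyal & Grand-Clément (2023) | exact kernel | $\tilde O((1-\gamma)^{-1/2})$ |
| Routine bound (Bauer–Fike and matrix Bernstein) | $O\big(\frac{\kappa\log\lvert S\rvert}{(1-\gamma)^2}\big)$ | $\tilde O((1-\gamma)^{-1/2})$ |
| **Theorem 2** | $O\big(\frac{\min\{\sqrt\kappa\log\lvert S\rvert,\ \lvert S\rvert\}}{1-\gamma}\big)$ | $\tilde O((1-\gamma)^{-1/2})$ |
| **Theorem 3** | below $c\,\frac{\max\{\log\lvert S\rvert,\ L/\log^3(eL)\}}{1-\gamma}$ | AVI and MVI can diverge |

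Table 1: Solving the empirical evaluation equation of a reversible chain at constant confidence. Here $L=\min\{\sqrt\kappa,|S|\}$.

Our main tool controls the spectral radius of a random matrix through only one of its two matrix variances. Bounds of this kind are known for independent entries (Benaych-Georges et al., 2020; Han, 2025). We need one for rows with dependent entries, interlaced with deterministic matrices.

### 1.2 PROBLEM SETUP

Fix a policy $\pi$ in a finite MDP, and write $P=P_\pi$ and $r=r_\pi\in[0,1]^S$. We assume that $P$ is irreducible and reversible with stationary distribution $\nu$, and put
$$\nu_{\min}=\min_s\nu(s),\qquad \kappa=\max\{\nu(s)/\nu(s'):P(s,s')>0\}\ge1 .$$
The parameter $\kappa$ is local. It equals one for symmetric kernels, and it is at most the maximum degree for simple random walk on a graph.

The value function is $V=(I-\gamma P)^{-1}r$. The gain $\rho$ and bias $h$ satisfy $r-\rho\mathbf 1=(I-P)h$, and we set $H=\max\{1,\|h\|_{\rm span}\}$. The one-step variance is $\mathbb V[f]=P(f^2)-(Pf)^2$.

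For each $s$ we draw $n$ independent samples from $P(s,\cdot)$, independently across states. Their frequencies form the kernel $\hat P$. We write $\hat{\mathcal T}v=r+\gamma\hat Pv$ and $\hat V=(I-\gamma\hat P)^{-1}r$.

The norms $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_\nu$ are the Euclidean (operator), Frobenius and $L^2(\nu)$ norms. The letters $c,C$ denote positive absolute constants. The notation $\tilde O$ hides logarithms, including $\log(1/\nu_{\min})$. Finally, $U_j(\cos\psi)=\sin((j+1)\psi)/\sin\psi$ are the Chebyshev polynomials of the second kind, and
$$\mathcal E_\theta=\{\cosh w:|\operatorname{Re}w|\le\theta\}$$
is the filled ellipse with foci $\pm1$ and semi-axes $\cosh\theta$, $\sinh\theta$.

## 2 MAIN RESULT

We use three lemmas. The first is proved in Appendix A.1, and the other two are quoted.

**Lemma 1 (One-sided moment bound).** *Let $X=\sum_{s\in S}\sum_{l=1}^n e_s\xi_{s,l}^\top$, where the $\xi_{s,l}\in\mathbb R^S$ are independent and centered, with laws that do not depend on $l$. Suppose that $\|\xi_{s,l}\|\le R$ and $\mathbb EX^\top X\preceq\sigma^2I$. Put $\Lambda_k=5(\sigma\sqrt k+Rk)$. Then, for all deterministic complex matrices $B,B_1,\dots,B_k$,*
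$$\|\mathbb E[XB_1\cdots XB_k]\|\le\Lambda_k^k\prod_j\|B_j\|,\tag{1}$$
$$\mathbb E\|(XB)^k\|_F^2\le|S|\,\Lambda_{2k}^{2k}\,\|B\|^{2k-2}\|B\|_F^2.\tag{2}$$

No bound on $\mathbb EXX^\top$ is assumed, so $\|X\|$ itself may be large.

**Lemma 2 (Edmonds, 1973).** *Let $p_1,p_2$ be vertices, possibly equal, of a directed multigraph. Suppose that every nonempty vertex set $\mathcal U$ is left by at least $|\{i:p_i\notin\mathcal U\}|$ arcs. Then there are two arc-disjoint spanning trees, directed towards $p_1$ and $p_2$ respectively.*

**Lemma 3 (Li et al., 2020, Lemma 1).** *Let $\iota=\log\big(4|S|\log(\frac e{1-\gamma})/\delta\big)$ and $n\ge C\iota/(1-\gamma)$. With probability at least $1-\delta$,*
$$\|\hat V-V\|_\infty\le C\sqrt{\frac\iota n}\,\Big\|(I-\gamma P)^{-1}\sqrt{\mathbb V[V]}\Big\|_\infty+\frac{C\iota\|V\|_\infty}{(1-\gamma)n}.$$

The solvers we study belong to one family.

> **Algorithm 1** Model-Based Evaluation with Momentum
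>
> **Input:** sample size $n$, step size $\alpha$, momenta $\beta,b$, iteration count $T$
>
> 1. Sample $\hat P$. Set $v_0=0$ and $v_1=\hat{\mathcal T}v_0$.
> 2. For $t=1,\dots,T-1$, set $u_t=v_t+b(v_t-v_{t-1})$ and $v_{t+1}=v_t+\beta(v_t-v_{t-1})-\alpha(u_t-\hat{\mathcal T}u_t)$.
> 3. Return $v_T$.

Define $\omega>0$ by $\gamma=1/\cosh\omega$. The tunings of Goyal & Grand-Clément are
$$\text{AVI: }\ \alpha=\tfrac1{1+\gamma},\ \ \beta=b=e^{-\omega};\qquad\text{MVI: }\ \alpha=1+e^{-2\omega},\ \ \beta=e^{-2\omega},\ \ b=0.$$
For $\delta\in(0,1)$ put
$$D=\min\Big\{\sqrt\kappa\,\log\frac{2|S|}\delta,\ \frac{|S|}\delta\Big\}.$$

**Theorem 1 (Spectrum of the empirical kernel).** *There is an absolute constant $C_1$ with the following property. Let $\theta\in(0,1]$ and $n\ge C_1D/\theta^2$. With probability at least $1-\delta$, all eigenvalues of $\hat P$ lie in the interior of $\mathcal E_\theta$, and every polynomial $q$ satisfies*
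$$\|q(\hat P)\|_\nu\le\frac{13|S|}{\delta\theta^2}\max_{\mathcal E_\theta}|q|.\tag{3}$$

**Theorem 2 (Acceleration survives sampling).** *Run AVI or MVI.*

*(a) If $n\ge4C_1D/(1-\gamma)$, then with probability at least $1-\delta$, for all $r\in\mathbb R^S$ and all $t$,*
$$\|v_t-\hat V\|_\infty\le\frac{C|S|}{\delta\sqrt{\nu_{\min}}\,(1-\gamma)^{3/2}}\;e^{-t\sqrt{1-\gamma}/8}\,\|\hat V\|_\infty .$$

*(b) Let $0<\varepsilon\le H\le1/(1-\gamma)$. Then $\|v_T-V\|_\infty\le\varepsilon$ with probability at least $1-2\delta$, provided that*
$$n\ge C\Big(\frac{H\iota}{(1-\gamma)^2\varepsilon^2}+\frac D{1-\gamma}\Big),\qquad T\ge\frac C{\sqrt{1-\gamma}}\log\frac2{\nu_{\min}\delta\varepsilon(1-\gamma)^2}.$$

*(c) If $4C_1D<n<4C_1D/(1-\gamma)$, then with probability at least $1-\delta$ a restarted version computes $\hat V$ to any given accuracy with $\tilde O\big(\sqrt{D/n}\,/(1-\gamma)\big)$ multiplications by $\hat P$.*

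Three remarks explain the statement. First, for bounded $\kappa$ the term $D/(1-\gamma)$ in (b) is dominated by the statistical term throughout the stated range of $\varepsilon$. No spectral gap is assumed.

Second, (b) covers the average reward. Given $\bar\varepsilon\in(0,1)$, take $1-\gamma=\bar\varepsilon/H$ and $\varepsilon=H$. By (9) below, every entry of $(1-\gamma)v_T$ is within $2\bar\varepsilon$ of $\rho$. This takes $O(H\iota/\bar\varepsilon^2+DH/\bar\varepsilon)$ samples per state and $\tilde O(\sqrt{H/\bar\varepsilon})$ iterations.

Third, the two gains over the routine bound have different sources. A factor $1/(1-\gamma)$ is saved because the sampling noise has covariance $(I-P^2)/n$, which vanishes at $\pm1$, where the ellipse is tightest. The passage from $\kappa$ to $\sqrt\kappa$ comes from Lemma 1, which bounds powers of the noise instead of its norm.

## 3 HARD INSTANCES

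### 3.1 SETUP

Each hard instance consists of many almost disconnected copies of a small chain, and one unlucky copy is enough to cause divergence. Han (2025) uses independent blocks in the same way.

The *triangle* is a lazy symmetric walk on three states. It is unlucky when all observed moves go clockwise. This produces the factor $\log|S|$.

The *ramp* has states $1,\dots,m$ and kernel $I+\tau Q$. The rows of $Q$ sum to zero, and its nonzero off-diagonal entries are
$$Q_{j,j+1}=4,\quad Q_{j+1,j}=1\quad(j<m),\qquad Q_{1,m}=1,\qquad Q_{m,1}=4^{1-m}.\tag{4}$$
It is reversible with weights $4^j$. It is unlucky when the rare move $m\to1$ is observed once. That observation greatly inflates the probability of the move and creates a current around the cycle. This produces the factor $\min\{\sqrt\kappa,|S|\}$. We analyse it by the diagonal change of basis familiar from Hatano & Nelson (1996).

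### 3.2 RESULTS

For given $\kappa\ge1$, $|S|$ and $n$, put
$$L=\min\{\sqrt\kappa,|S|\},\qquad D_-=\max\Big\{\log|S|,\frac L{\log^3(eL)}\Big\},\qquad g=c_0\min\Big\{\frac{D_-}n,\frac1{\log^4(eL)}\Big\}.$$

**Lemma 4 (Outliers).** *There are absolute constants $c_0>0$ and $n_0$ such that the following holds whenever $|S|,n\ge n_0$. Some irreducible reversible chain on $S$ with $\max\nu/\min\nu\le\kappa$ has, with probability at least $0.9$, a nonreal empirical eigenvalue $\lambda$ with*
$$\frac{|\operatorname{Im}\lambda|}{\sqrt{|1-\lambda|}}\ge\max\{\sqrt g,\ 200|1-\lambda|\}.\tag{5}$$

**Theorem 3 (Failure below the threshold).** *On the event of Lemma 4, the following hold.*

*(a) If $1-\gamma\le g/1600$, the iterates of AVI and of MVI are unbounded for Lebesgue-almost every $r$.*

*(b) If $1-\gamma\le g$, then for all $\alpha\in(0,4]$ and $\beta,b\in[0,1]$, even if chosen after seeing $\hat P$, the error recursion of Algorithm 1 has spectral radius at least $1-40(1-\gamma)/\sqrt g$.*

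In particular, adding uniform noise to the rewards, as Sapronov & Yudin do, does not prevent divergence.

Let $n^*$ be the least sample size from which on AVI converges for all rewards with probability at least $0.9$, on every chain with $|S|$ states and parameter at most $\kappa$. For $|S|\ge n_0$ and $1-\gamma\le c/\log^4(eL)$, Theorems 2 and 3 give
$$\boxed{\ c\,\frac{\max\{\log|S|,\ L/\log^3(eL)\}}{1-\gamma}\ \le\ n^*\ \le\ C\,\frac{\min\{\sqrt\kappa\log|S|,\ |S|\}}{1-\gamma}\ }$$
The same bounds hold for MVI. The two sides agree up to a constant when $\kappa$ is bounded, and up to $O(\log^4|S|)$ in general.

Over all reversible chains, these solvers therefore need $\tilde\Theta(|S|^2/(1-\gamma))$ samples in total. For large $|S|$ this is far more than the $\tilde O(|S|/((1-\gamma)^3\varepsilon^2))$ samples that make $\hat V$ accurate. The model can be statistically adequate while the accelerated solver diverges on it.

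## 4 CONCLUSION

Acceleration has its own sample complexity. It is linear in the effective horizon and is governed by the local imbalance of the stationary distribution.

The positive results concern policy evaluation, and we claim no accelerated rate for the Bellman optimality operator. The lower bound concerns two-step methods with constant parameters. Its extension to adaptive Krylov methods remains open, as do the exact logarithmic factors for large $\kappa$.

## REFERENCES

A. Agarwal, S. Kakade, and L. F. Yang. Model-based reinforcement learning with a generative model is minimax optimal. *COLT*, 2020.

M. Akian, S. Gaubert, Z. Qu, and O. Saadi. Multiply accelerated value iteration for non-symmetric affine fixed point problems and application to Markov decision processes. *SIAM J. Matrix Anal. Appl.*, 2022.

F. Benaych-Georges, C. Bordenave, and A. Knowles. Spectral radii of sparse random matrices. *Ann. Inst. H. Poincaré Probab. Statist.*, 2020.

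D. P. Bertsekas and S. Ioffe. Temporal differences-based policy iteration and applications in neuro-dynamic programming. MIT LIDS report, 1996.

J. Edmonds. Edge-disjoint branchings. In *Combinatorial Algorithms*, 1973. See also A. Schrijver, *Combinatorial Optimization*, Theorem 53.1, with arcs reversed.

M. Gheshlaghi Azar, R. Munos, and H. J. Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning*, 2013.

V. Goyal and J. Grand-Clément. A first-order approach to accelerated value iteration. *Operations Research*, 2023.

Y. Han. Spectral radius concentration for inhomogeneous random matrices with independent entries. arXiv:2501.01079, 2025.

N. Hatano and D. R. Nelson. Localization transitions in non-Hermitian quantum mechanics. *Phys. Rev. Lett.*, 1996.

G. Li, Y. Wei, Y. Chi, Y. Gu, and Y. Chen. Breaking the sample size barrier in model-based reinforcement learning with a generative model. *NeurIPS*, 2020.

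T. A. Manteuffel. The Tchebychev iteration for nonsymmetric linear systems. *Numer. Math.*, 1977.

Y. Sapronov and N. Yudin. Optimal approximation of average reward Markov decision processes.

B. Trendelkamp-Schroer, H. Wu, F. Paul, and F. Noé. Estimation and uncertainty of reversible Markov models. arXiv:1507.05990, 2015.

M. Zurek and Y. Chen. Bellman residual bracketing: Resolving the sample complexity of discounted and average-reward RL. arXiv:2611.19566, 2026.

## A PROOFS

### A.1 PROOF OF LEMMA 1

Write $\xi_s=\xi_{s,1}$. The variance assumption says that
$$\sum_s n\,\mathbb E|\xi_s^\top f|^2\le\sigma^2\|f\|^2\qquad(f\in\mathbb C^S).\tag{6}$$
Let $\mathcal P$ be a partition of $\{1,\dots,k\}$ without singletons, and let $[j]$ be the block containing $j$. Give each block $v$ its own independent copy $(\xi^v_s)_s$ of $(\xi_s)_s$. Define
$$\Delta_{\mathcal P}=n^{|\mathcal P|}\sum_{(s_v)\in S^{\mathcal P}}\mathbb E\prod_{j=1}^k\Big(e_{s_{[j]}}\big(\xi^{[j]}_{s_{[j]}}\big)^\top B_j\Big).$$
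We first prove, by induction on $k$, that
$$\|\Delta_{\mathcal P}\|\le\sigma^{2|\mathcal P|}R^{k-2|\mathcal P|}\prod_j\|B_j\|.\tag{7}$$

*Case 1: some nonempty proper interval $\{i,\dots,j\}$ is a union of blocks.* Passing to the complement if $i=1$, we may assume $i\ge2$. Summing and averaging over these blocks gives a deterministic matrix $\Delta_{\mathcal P'}$, which we absorb into $B_{i-1}$. Two uses of the induction hypothesis give (7).

*Case 2: there is no such interval.* This includes the base case. Normalize $\|B_j\|=1$. Form a directed multigraph on the blocks, with an arc $[j]\to[j+1]$ numbered $j$ for each $j<k$.

The positions covered by a nonempty proper set $\mathcal U$ of blocks form at least two maximal intervals. Each interval that does not end at $k$ supplies an arc leaving $\mathcal U$. So at least one arc leaves $\mathcal U$, and at least two do if $[k]\notin\mathcal U$. By Lemma 2 there are arc-disjoint spanning trees directed towards $[k]$ and towards $[1]$.

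For $v\ne[k]$, let $i(v)$ be the arc leaving $v$ in the first tree, and set $i([k])=k$. For $v\ne[1]$, let $j(v)$ be the arc leaving $v$ in the second tree. Let $j([1])$ be any position of $[1]$ other than $i([1])$. Then $i(v)$ and $j(v)$ are distinct elements of $v$, for every $v$.

Fix unit vectors $f,f'$. Put $b_j=B_je_{s_{[j+1]}}$ for $j<k$, put $b_k=B_kf$, and let $w_j=n\mathbb E|\xi_{s_{[j]}}^\top b_j|^2$. Then
$$\langle f',\Delta_{\mathcal P}f\rangle=\sum_{(s_v)}\overline{f'(s_{[1]})}\prod_v n\,\mathbb E\prod_{j\in v}\xi_{s_v}^\top b_j .$$
The factor of block $v$ has modulus at most $R^{|v|-2}\sqrt{w_{i(v)}w_{j(v)}}$. By Cauchy–Schwarz,
$$|\langle f',\Delta_{\mathcal P}f\rangle|\le R^{k-2|\mathcal P|}\Big(\sum_{(s_v)}\prod_vw_{i(v)}\Big)^{1/2}\Big(\sum_{(s_v)}|f'(s_{[1]})|^2\prod_vw_{j(v)}\Big)^{1/2}.$$

In the first sum, remove the leaves of the first tree one at a time. The label $s_v$ of a leaf occurs only in $w_{i(v)}$, and $b_{i(v)}$ depends only on the label of its parent. By (6), summing over $s_v$ costs at most $\sigma^2$. The root also costs at most $\sigma^2$.

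In the second sum, first bound $w_{j([1])}\le\sigma^2$, then remove the leaves of the second tree. What remains is $\sum_s|f'(s)|^2=1$. Both sums are thus at most $\sigma^{2|\mathcal P|}$, which proves (7).

*Summing over partitions.* Expand $\mathbb E[XB_1\cdots XB_k]$, and group the terms by the partition that records which index pairs $(s,l)$ coincide. Partitions with a singleton contribute zero. Different blocks must use different pairs. So the contribution of $\mathcal P$ is the sum defining $\Delta_{\mathcal P}$ with the extra weight $\prod_sc_{d_s}$, where
$$d_s=|\{v:s_v=s\}|,\qquad c_d=\frac{n(n-1)\cdots(n-d+1)}{n^d}\in[0,1].$$

To remove this weight, let $Z_s=3e^{i\phi_s}$, where the $\phi_s$ are independent with density $\frac1{2\pi}\big(1+2\sum_{d\ge1}c_d3^{-d}\cos d\phi\big)\ge0$. Then $\mathbb EZ_s^d=c_d$, so the weight equals $\mathbb E\prod_vZ_{s_v}$. If $j\ge2$ is the last position of $v$, the factor $Z_{s_v}$ is produced by replacing $B_{j-1}$ with $B_{j-1}\operatorname{diag}(Z)$. Hence (7) bounds the left side of (1) by $m_k\prod_j\|B_j\|$, where
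$$m_k=\sum_{\mathcal P}(3\sigma^2)^{|\mathcal P|}R^{k-2|\mathcal P|}.$$
For $0<x\le1/R$, the exponential formula gives
$$\frac{m_kx^k}{k!}\le\exp\Big(3\sigma^2\sum_{j\ge2}\frac{R^{j-2}x^j}{j!}\Big)\le e^{3\sigma^2x^2}.$$
Taking $x=\min\{1/R,\sqrt{k/3}/\sigma\}$ yields $m_k\le(ek/x)^k\le\Lambda_k^k$. This is (1).

For (2), write
$$|e_s^\top(XB)^ke_{s'}|^2=e_s^\top(XB)^ke_{s'}e_s^\top(X\bar B)^ke_{s'}.$$
Apply (1) with $2k$ factors, among them $B_k=Be_{s'}e_s^\top$ and $B_{2k}=\bar Be_{s'}e_{s'}^\top$. Both have norm $\|Be_{s'}\|$. Summing over $s,s'$ gives (2). □

### A.2 PROOF OF THEOREM 1

*The noise.* Let $M=\operatorname{diag}(\nu)^{1/2}P\operatorname{diag}(\nu)^{-1/2}$, and define $\hat M$ from $\hat P$ by the same conjugation. The matrix $M$ is symmetric, with spectrum in $[-1,1]$. Row $s$ of $\hat M$ is the average of $n$ independent copies of
$$\chi_s=\sqrt{\nu(s)/\nu(s')}\;e_{s'},\qquad s'\sim P(s,\cdot).$$
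We have $\|\chi_s\|\le\sqrt\kappa$ and $\mathbb E\chi_s=Me_s$. Stationarity gives $\sum_s\mathbb E\chi_s\chi_s^\top=I$, so $\sum_s\operatorname{Cov}(\chi_s)=I-M^2$. Put
$$\eta=\theta/2,\qquad W=(I-M^2+\eta^2I)^{-1/2},\qquad X=(\hat M-M)W.$$
Then Lemma 1 applies to $X$ with $\sigma^2=1/n$ and $R=2\sqrt\kappa/(n\eta)$.

*The resolvent.* For $|u|<1$ and $z=(u+1/u)/2$, define
$$B(u)=W^{-1}(zI-M)^{-1}=2W^{-1}\sum_{j\ge1}U_{j-1}(M)u^j,$$
with $B(0)=0$. Then
$$zI-\hat M=(I-XB(u))(zI-M).\tag{8}$$
If $u=e^{-x-i\phi}$ with $x>0$, and $a\in[-1,1]$, then
$$|z-a|^2=(\cos\phi-a\cosh x)^2+(1-a^2)\sinh^2x,\qquad |z-a|\ge\cosh x-1\ge x^2/2.$$
Hence $x^2(1-a^2+x^2)\le5|z-a|^2$, and $\|B(u)\|\le\sqrt5/\eta$ whenever $|u|\le e^{-\eta}$.

Next use $(1-a^2)U_{j-1}(a)^2\le1$ and $|U_{j-1}(a)|\le j$. By Parseval's identity, the mean of $\|B(u)\|_F^2$ over the circle $|u|=e^{-\eta}$ is at most
$$4|S|\sum_{j\ge1}(1+\eta^2j^2)e^{-2\eta j}\le4|S|\sum_{j\ge1}e^{-\eta j}\le\frac{4|S|}\eta .$$

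We claim that, with probability at least $1-\delta$,
$$\|(I-XB(u))^{-1}\|\le4|S|/\delta\qquad\text{for all }|u|\le e^{-\theta}.$$

*Case $D=|S|/\delta$.* Since $\mathbb E\|X\|_F^2\le|S|/n$, Markov's inequality gives $\|X\|^2\le|S|/(n\delta)$ with probability at least $1-\delta$. For large $C_1$ this implies $\|XB(u)\|\le1/2$, and the claim follows.

*Case $D=\sqrt\kappa\log(2|S|/\delta)$.* Let $K=\lceil\log_2(2|S|/\delta)\rceil$ and
$$Y_k=\max_{|u|\le e^{-2\eta}}\|(XB(u))^k\|.$$
The function $(XB(u))^k$ is analytic and vanishes at zero. By Cauchy–Schwarz on its Taylor coefficients, $Y_k^2$ is at most $1/(2\eta)$ times the mean of $\|(XB(u))^k\|_F^2$ over $|u|=e^{-\eta}$. So (2) gives
$$\mathbb EY_k^2\le|S|^2\Big(\frac{\sqrt5\,\Lambda_{2k}}\eta\Big)^{2k},\qquad\text{where}\quad\frac{\Lambda_{2k}}\eta=5\Big(\sqrt{\frac{2k}{n\eta^2}}+\frac{4k\sqrt\kappa}{n\eta^2}\Big).$$
For large $C_1$ we obtain $\mathbb EY_k\le|S|4^{-k}$ for all $k\le K$. With probability at least $1-\delta$, therefore, $\sum_{k=1}^K2^kY_k\le|S|/\delta$. On this event $Y_K\le1/2$, and the claim follows from
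$$(I-XB)^{-1}=\big(I-(XB)^K\big)^{-1}\sum_{k=0}^{K-1}(XB)^k.$$

*Conclusion.* By (8), every $z$ outside the interior of $\mathcal E_\theta$ satisfies $\|(zI-\hat M)^{-1}\|\le8|S|/(\delta\theta^2)$. This locates the spectrum. The boundary of $\mathcal E_\theta$ has length at most $2\pi\cosh1$, so Cauchy's formula gives (3). □

### A.3 PROOF OF THEOREM 2

*(a)* We have $v_t-\hat V=-q_t(\hat P)\hat V$, where $q_0=1$, $q_1=\gamma z$ and
$$q_{t+1}=\frac{2(a+z)}{a+e^\omega}\,q_t-\frac{1+a^2+2az}{(a+e^\omega)^2}\,q_{t-1}.$$
Here $a=1$ for AVI and $a=0$ for MVI. At $z=\cosh w$ the characteristic roots are
$$\zeta_\pm=\frac{a+e^{\pm w}}{a+e^\omega}.$$

Take $\theta=\sqrt{1-\gamma}/2$. Then $\omega\ge\tanh\omega=\sqrt{1-\gamma^2}\ge2\theta$. The function $\log(a+e^x)$ has derivative at least $1/2$ for $x\ge0$, so $|\zeta_\pm|\le e^{-\theta/2}$ on $\mathcal E_\theta$. Also $|q_1|\le1$ there. From
$$q_t=\zeta_+^t+(q_1-\zeta_+)\sum_{j=0}^{t-1}\zeta_+^j\zeta_-^{t-1-j}$$
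we get $|q_t|\le3te^{-(t-1)\theta/2}\le C\theta^{-1}e^{-t\theta/4}$ for $t\ge1$. Now apply (3) and $\|f\|_\nu\le\|f\|_\infty\le\nu_{\min}^{-1/2}\|f\|_\nu$.

*(b)* For every $f$,
$$(I-\gamma P)^{-1}(I-P)f=f-(1-\gamma)(I-\gamma P)^{-1}Pf,$$
and this vector has sup norm at most $\|f\|_{\rm span}$. Taking $f=h$ shows that
$$\bar V:=V-\frac\rho{1-\gamma}\mathbf 1\quad\text{satisfies}\quad\|\bar V\|_\infty\le H.\tag{9}$$
Moreover $\bar V-P\bar V=r-(1-\gamma)PV$ has entries in $[-1,1]$, and
$$\mathbb V[V]=(P-I)\bar V^2+(\bar V-P\bar V)(\bar V+P\bar V).$$
It follows that
$$\|(I-\gamma P)^{-1}\mathbb V[V]\|_\infty\le H^2+\frac{2H}{1-\gamma}\le\frac{3H}{1-\gamma}.$$
By Jensen's inequality, $\|(I-\gamma P)^{-1}\sqrt{\mathbb V[V]}\|_\infty\le\sqrt{3H}/(1-\gamma)$.

The assumptions imply $n\ge C\iota/((1-\gamma)^2\varepsilon)\ge C\iota/(1-\gamma)$. So Lemma 3 applies and gives $\|\hat V-V\|_\infty\le\varepsilon/2$. Part (a), together with $|S|\le1/\nu_{\min}$, gives $\|v_T-\hat V\|_\infty\le\varepsilon/2$.

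*(c)* We use the splitting behind $\lambda$-policy iteration (Bertsekas & Ioffe, 1996). Define $\gamma'<\gamma$ by $1-\gamma'=4C_1D/n$. By (a) for the discount $\gamma'$, some $T'=\tilde O((1-\gamma')^{-1/2})$ gives $\|q_{T'}(\hat P)\|_\infty\le(1-\gamma)/4$.

Given the current vector $v$, run $T'$ steps on the same $\hat P$ with discount $\gamma'$ and reward $\hat{\mathcal T}v-v$, and add the output to $v$. This multiplies the error $v-\hat V$ by
$$F+q_{T'}(\hat P)(I-F),\qquad F=(\gamma-\gamma')(I-\gamma'\hat P)^{-1}\hat P.$$
Since $\|F\|_\infty=1-\frac{1-\gamma}{1-\gamma'}$, each restart contracts the error by a factor of at most $1-\frac{1-\gamma}{2(1-\gamma')}$. The total cost is $\tilde O(\sqrt{1-\gamma'}/(1-\gamma))$. □

### A.4 PROOF OF LEMMA 4

It suffices to find a possibly reducible chain that is reversible for a positive distribution $\nu$ with $\max\nu/\min\nu\le\kappa$, and for which (5) holds with probability at least $0.95$. Indeed, $(1-\epsilon)P+\epsilon\mathbf 1\nu^\top$ is then irreducible and reversible. For $\epsilon=1/(100n|S|)$, the two samples can be coupled to agree with probability at least $0.99$.

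We fill $S$ with disjoint copies of one small chain. Leftover states are absorbing and receive the smallest weight. Put $u=ng\le c_0D_-$, and take $c_0\le1/72$ small and $n_0$ large.

**Case 1: $u\le\frac1{72}\log|S|$.** Let $k=\lceil3u\rceil\le\frac1{12}\log|S|$ and $\tau=k/n$, so that $3g\le\tau\le3c_0+1/n_0$. Use triangles that move to each neighbour with probability $\tau/2$. A given row shows exactly $k$ clockwise moves and no anticlockwise move with probability
$$\binom nk(\tau/2)^k(1-\tau)^{n-k}\ge(2e)^{-k}.$$
All three rows do so with probability at least $e^{-6k}\ge|S|^{-1/2}$. Hence one of the $\lfloor|S|/3\rfloor$ triangles does, with probability at least $0.95$.

That triangle has the eigenvalue $\lambda=1+\tau(e^{2\pi i/3}-1)$. Here $|1-\lambda|=\sqrt3\tau$ and $(\operatorname{Im}\lambda)^2/|1-\lambda|=\sqrt3\tau/4\ge g$. Since $\tau$ is small, (5) holds.

**Case 2: $u>\frac1{72}\log|S|$.** Now $u$ is large, and $u\le c_0L/\log^3(eL)$. Let $m\ge3$ be the least integer with $N:=2^{m-8}\ge m^2u$. By minimality $N\le2m^2u$. Thus $m$ exceeds any prescribed constant, and $m\le C\log(eL)$. Put $\tau=N/n$. For small $c_0$,
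$$m^2g\le\tau,\qquad m^2\tau\le2m^4g\le2200^{-2},\qquad m2^{m+10}\le2^{19}m^3u\le L.\tag{10}$$
Use the ramp (4). By (10), $4^m\le\kappa$, and $S$ holds at least $2^{m+10}$ copies.

*An unlucky copy exists.* In one copy, write the empirical kernel as $I+\tau\hat Q$. The expected number of moves $m\to1$ is $N4^{1-m}=2^{-m-6}$. So exactly one occurs with probability at least $2^{-m-7}$.

Condition on this event. Every other off-diagonal count is then binomial, with mean within $1$ of $NQ_{ij}$. By Chebyshev's inequality, all the corresponding entries satisfy $|\hat Q_{ij}-Q_{ij}|\le m^{-2}$ with conditional probability at least $1-Cm^5/N\ge1/2$. Hence some copy has both properties, with probability at least $1-e^{-4}>0.95$.

*It has a nonreal eigenvalue.* For that copy define
$$J_{ij}=2^{i-j-1}(\hat Q+5I)_{ij},$$
so that $J$ is similar to $(\hat Q+5I)/2$. We can write $J=J_0+E$. The matrix $J_0$ has ones on the two diagonals adjacent to the main one, the entry $2$ at $(m,m)$, the entry $2^{m-2}/N=64$ at $(m,1)$, and zeros elsewhere. Each row of $E$ has at most three nonzero entries, each of modulus at most $m^{-2}$.

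Consequently $\operatorname{tr}J^2=2m+2+O(1/m)$. Some eigenvalue $2x$ of $J$ therefore has $\operatorname{Re}(4x^2)\le2+3/m$. We claim that $|\operatorname{Im}x|>1/m$.

Suppose not. Then $|x|\le3/4$, since $m$ is large. Writing $x=\cos\psi$, we have $|\sin\psi|\ge\sqrt7/4$. We also have $|\operatorname{Im}\psi|\le2/m$, because $|\arccos'|\le4/\sqrt7$ on the disc of radius $3/4$. Hence
$$|U_j(x)|\le\frac{4\cosh2}{\sqrt7}<6\qquad(j<m).$$
Let $Jf=2xf$ with $\|f\|_\infty=1$. The first $m-1$ rows give
$$f_j=U_{j-1}(x)f_1-\sum_{i<j}U_{j-1-i}(x)(Ef)_i\qquad(j\le m).$$
Thus $1\le6|f_1|+18/m$, and so $|f_1|\ge1/7$. But the last row gives $64|f_1|\le|2x|+1+2+3m^{-2}<5$, a contradiction.

So $\lambda=1+\tau(4x-5)$ is an eigenvalue of $\hat P$ with $|\operatorname{Im}\lambda|>4\tau/m$. Also $|1-\lambda|\le\tau\|\hat Q\|_\infty\le11\tau$. The left side of (5) is therefore at least $\sqrt\tau/m$. By (10), this is at least $\sqrt g$ and at least $2200\tau$. □

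### A.5 PROOF OF THEOREM 3

Let $d=|1-\lambda|$, and let $\Gamma$ be the left side of (5). Since $\Gamma^2\le d$, we have $g\le d\le200^{-2}$.

For an eigenvalue $z$ of $\hat P$, put $x=1-\gamma z$. The corresponding eigenvalues of the error recursion are $\zeta=1+y$, where
$$y^2+py+\alpha x=0,\qquad p=1-\beta+(1+b)\alpha x.\tag{11}$$

*(b)* Suppose first that $1-\beta\le\sqrt\alpha\,\Gamma/10$, and take $z=\lambda$. Then $|x|\le2d$. Let $y_0$ be the square root of $-\alpha x$ with positive real part. Using $\alpha\le4$ and $d\le\Gamma/200$, we get
$$\operatorname{Re}y_0\ge\frac{\alpha\gamma|\operatorname{Im}\lambda|}{2|y_0|}\ge\frac{\sqrt\alpha\,\Gamma}3,\qquad |p|\le\frac{\sqrt\alpha\,\Gamma}{10}+4\alpha d\le0.14\sqrt\alpha\,\Gamma.$$
Let $y_1,y_2$ be the roots of (11). The numbers $y_0-y_1$ and $y_0-y_2$ have sum $2y_0+p$ and product $py_0$. One of them has modulus at least $|y_0|/2$, so the other has modulus at most $2|p|<\operatorname{Re}y_0$. Some root thus has positive real part, and then $|\zeta|>1$.

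Suppose instead that $1-\beta>\sqrt\alpha\,\Gamma/10$, and take $z=1$. Then $p\ge1-\beta$, so one root of (11) has modulus at least $(1-\beta)/2$. The other satisfies
$$|y|\le\frac{2\alpha(1-\gamma)}{1-\beta}\le\frac{40(1-\gamma)}{\sqrt g}.$$
This proves (b).

*(a)* Both standard tunings have $\alpha\in[1/2,2]$ and
$$1-\beta\le2\sqrt{1-\gamma^2}\le\sqrt{g/200}\le\sqrt\alpha\,\Gamma/10.$$
The first case above applies, so at $z=\lambda$ the roots $\zeta_1,\zeta_2$ can be labelled with $|\zeta_1|>1$.

At $y=-x$, the polynomial in (11) equals $x(\alpha+x-p)$. This is nonzero, because $x\ne0$ and $|x|+|p|<1/2$. Hence $q_1(\lambda)=1-x$ differs from $\zeta_2$. The identity
$$q_{t+1}(\lambda)-\zeta_2q_t(\lambda)=\zeta_1^t\,\big(q_1(\lambda)-\zeta_2\big)$$
shows that $q_t(\lambda)$ is unbounded.

Finally, let $\ell^\top\hat P=\lambda\ell^\top$ with $\ell\ne0$. Then
$$\ell^\top(v_t-\hat V)=-q_t(\lambda)\,\frac{\ell^\top r}{1-\gamma\lambda},$$
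which is unbounded unless $\ell^\top r=0$. There are only finitely many possible $\hat P$, so a single null set of rewards covers all exceptions. □
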